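# Memory Constraints and the Law of Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker assesses each action by a weighted average of its past payoffs and, apart from rare mistakes, takes the action with the best assessment. Does subsidizing an action make her choose it more often? With two actions, or without mistakes, a subsidy never hurts. With three actions and finite memory the response is unrestricted. For any finite list of subsidies and any target frequencies, there are payoffs, weights (not monotone in age) and a mistake probability that bring the long run frequencies arbitrarily close to the targets. The law of demand also fails for geometric weights, that is, for the $\varepsilon$-greedy rule with a constant step size. For every step size in $(0,1)$ there are a problem with many actions and a mistake probability for which a subsidy lowers the expected long run frequency of an action from nearly one to nearly zero. Both constructions use rare and large payoffs. In both, the subsidized action has the highest minimal payoff and the highest expected payoff.

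*JEL classification: D11, D83.*

*Keywords: Adaptive learning, limited memory, bandit problem, law of demand.*

# 1 Introduction

A simple way to test a theory of choice is to make one option better and see whether it is chosen more often. I carry out this test on the decision maker of Vostroknutov (2007). She keeps a weighted average of the past payoffs of each action and chooses the action with the highest average, except that she makes a mistake with probability $\varepsilon$. A constant is added to every payoff of one action, and nothing else changes. What happens to the frequency of that action?

The model goes back to Sarin and Vahid (1999), whose decision maker has geometric weights and, without mistakes, ends up at the maximin action. Vostroknutov shows that this conclusion holds for any finite memory as $\varepsilon\to0$, and that a sufficiently diffuse infinite memory leads to the highest expected payoff. Denrell and March (2001) and Haupt and Narayanan (2024) show how related rules generate risk aversion. These results suggest that the learner acts on some preference over lotteries, in which case a subsidy should help.

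Computer scientists study the same property under the name of monotonicity, because truthful auctions require it. Babaioff, Kleinberg and Slivkins (2015) establish it for UCB1 and similar index rules. Esmaeili, Shin and Slivkins (2023) give a monotonicity theorem for an $\varepsilon$-greedy rule based on sample means. The results below concern fading memory and make no claim about that rule.

I find that the answer depends sharply on the number of actions. With two actions the usual coupling argument gives the law of demand. With three actions and suitable finite weights, any finite set of observations on subsidies and frequencies can be matched to any accuracy (Proposition 2.3). With more actions, a subsidy can almost eliminate an action that was almost always chosen, even for the weights of Sarin and Vahid (Proposition 3.1). I know of no earlier result of either kind.

The cause is timing. An action is chosen when all its rivals look bad at once, and mistakes keep repairing the assessments of the rivals. A subsidy makes each rival look bad more easily, but it can also push their bad spells out of step. The effect is related to the scheduling anomalies of Graham (1969) and to the idleness that priority rules create in the queueing networks of Lu and Kumar (1991).

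Section 2 treats finite memory and Section 3 geometric weights. Section 4 concludes. The longer proofs are in the Appendix.

# 2 The Model with Finite Memory

There are $J$ actions. In each period a state is drawn independently from a fixed distribution on a finite set $\Omega$. Action $j$ pays $u(j,\omega)$, and only the payoff of the chosen action is seen. I allow negative payoffs, since adding one constant to all payoffs changes nothing.

The decision maker remembers the last $m$ payoffs of each action. Her *assessment* of the action gives weight $\lambda_k\ge0$ to the $k$th most recent of them, where $\sum_k\lambda_k=1$. The weights are the same for all actions. The *leader* is the action with the highest assessment, and ties go to the lowest index. She plays the leader with probability $1-\varepsilon$ and each other action with probability
$$\delta=\varepsilon/(J-1).$$
Assume $J\delta\le1$. Equivalently, for each $j$ there is a *tremble to $j$* with probability $\delta$, in which case $j$ is played, and the leader is played if there is no tremble.

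We may suppose that each action reads its payoffs from its own i.i.d. list, and that the lists and the trembles are independent. If $\varepsilon>0$, the memories form a finite irreducible Markov chain, so each action $j$ has a long run frequency $f_j$. Let $E$ be a set of memories of $j$, and let $P(E)$ be the probability that $m$ independent payoffs of $j$ form a memory in $E$. The law of large numbers along the list of $j$ gives
$$\text{frequency of plays of $j$ from a memory in }E\;=\;f_j\,P(E).\tag{1}$$

A *subsidy* $b$ adds $b$ to all payoffs of action 1, including those in its initial memory. Write $f(b)$ for the resulting frequency of action 1. The other actions are its *rivals*.

## 2.1 Limits on the Harm from a Subsidy

**Proposition 2.1** *If $J=2$ or $\varepsilon=0$, the expected number of plays of action 1 in the first $t$ periods is nondecreasing in the subsidy, for every $t$.*

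**Proof.** This is a coupling of the kind used by Babaioff et al. (2015). Run two subsidy levels on the same lists and trembles. The memories of the rivals are determined by the total number of their plays. This is clear if $J=2$. If $\varepsilon=0$, it holds because the next rival to be played is always the best assessed one. So whenever action 1 has been played equally often in the two runs, the runs differ only by the subsidy. If the less subsidized run then plays action 1, so does the other. Hence the more subsidized run never falls behind. ■

Now suppose that action 1 pays $s$ for sure, and write $v(s)$ for its frequency. Let $F_j(s)$ be the probability that the weighted average of $m$ independent payoffs of $j$ is at most $s$. The number
$$N(s)=\sum_{j\ge2}1/F_j(s)$$
is Vostroknutov's estimate of the time needed to reach the maximin action. It also bounds the harm from a subsidy.

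**Proposition 2.2** *If action 1 is safe, $\varepsilon>0$ and $a=\delta N(s)$ is finite, then*
$$1-a\le v(s)\le\frac1{1+a}+\delta .$$
*Consequently $v(s)-v(s')\le\min\{a^2,1/2\}+\delta$ for all $s'>s$.*

**Proof.** Let $\ell_j$ be the fraction of time in which rival $j$ is assessed at $s$ or less. It is then played only by trembles, so (1) gives $f_jF_j(s)=\delta\ell_j$. Action 1 leads at least a fraction $v(s)-\delta$ of the time, so $v(s)-\delta\le\ell_j\le1$. Summing over the rivals yields $a(v(s)-\delta)\le1-v(s)\le a$, which gives both bounds. The last claim follows because $N(s')\le N(s)$. ■

## 2.2 The Three Action Result

A risky action with two rivals has no such protection.

**Proposition 2.3** *Let $b_1<\dots<b_r$, let $d_1,\dots,d_r\in[0,1]$ and let $\eta>0$. There are a problem with three actions and finitely many states, a finite vector of positive weights, and a mistake probability $\varepsilon\in(0,\eta)$ such that*
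$$|f(b_i)-d_i|<\eta\qquad\text{for }i=1,\dots,r.$$
*At each of these subsidies, action 1 has strictly the highest minimal payoff and strictly the highest expected payoff.*

The main step is to show that improving a safe action can divide its frequency by an arbitrarily large factor.

**Lemma 2.4** *Let $K>1$ and let $S\subset(-\infty,-1]$ be finite and nonempty. There are positive weights $\lambda_1,\dots,\lambda_m$ and three payoff values, the largest equal to $1$ and the smallest below $\min S$, with the following property. For all small $\delta>0$ there is a distribution on these values such that, against two rivals with this distribution,*
$$v(s)\ge K\,v(0)\qquad\text{for all }s\in S.$$

**Proofs.** See Appendix 5.1.

The idea is as follows. Each rival has long good runs that end in a rare loss. Against a safe payoff of $0$ the rivals take turns: one is played while the other recovers, and the safe action gets only the brief handovers. Against a lower safe payoff, a rival with a small loss recovers early and catches up with the other. The two then fall into their bad spells together, and the safe action gets a long stretch.

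For the proposition, action 1 is given rare prizes that move its assessment slowly among several levels. Level $0$ acts as a trap, because there the action is seldom played and its memory seldom changes. Each subsidy puts a different level on the trap, so the frequencies at different subsidies can be set separately.

# 3 The Model with Geometric Weights

The weights in Section 2.2 rise and fall with the age of a payoff. Now consider the rule of Sarin and Vahid with mistakes, which is the $\varepsilon$-greedy rule with constant step size $\gamma$ (Sutton and Barto, 1998). When an action pays $x$, its assessment $\alpha$ becomes
$$(1-\gamma)\alpha+\gamma x.$$
Initial assessments lie between the extreme payoffs of each action. Everything else is as before, and Proposition 2.1 holds with the same proof. Let $\underline f(b)$ and $\overline f(b)$ be the lower and upper limits, as $t\to\infty$, of the expected share of action 1 in the first $t$ periods.

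**Proposition 3.1** *Let $\gamma\in(0,1)$, $b>0$ and $\eta>0$. There are a problem with finitely many actions and states and a mistake probability $\varepsilon\in(0,\eta)$ such that, for all initial assessments,*
$$\underline f(0)>1-\eta\qquad\text{and}\qquad\overline f(b)<\eta .$$
*With and without the subsidy, action 1 has strictly the highest minimal payoff and strictly the highest expected payoff.*

Again the main step concerns a safe action.

**Lemma 3.2** *Let $\gamma\in(0,1)$ and $\theta\in(0,1/2)$. There are finitely many rivals, each with finitely many payoffs and a minimal payoff below $-4$, a mistake probability $\varepsilon\in(0,\theta)$ and a horizon $H$ such that the following holds for all initial assessments of the rivals.*

*(i) If action 1 pays $-4$ for sure and its assessment starts in $[-4,-3]$, its expected number of plays in $H$ periods is at least $10^{-5}\theta H$.*

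*(ii) If action 1 pays $-1$ for sure and its assessment starts in $[-1,0]$, this expected number is at most $3\theta^2H$.*

**Proofs.** See Appendix 5.2.

In the construction a crowd of identical rivals claims a share $1-\theta$ of the time. If their turns are spread evenly, the remaining time comes in tiny gaps. A further rival $B$, which recovers while the crowd is being played, fills most of these gaps, and action 1 gets only about $\theta^2$. If the turns are bunched, the remaining time comes in one piece. Then $B$ must recover inside the gap, and action 1 gets a share of order $\theta$. The bunching is done by a last rival $C$, whose occasional long runs hold up the whole crowd. The usual payoff of $C$ is $-2$, so the subsidy shuts it out.

# 4 Conclusion

In this model the law of demand is guaranteed with two actions, but not with three. If weights and payoff distributions are unrestricted, no finite set of observations on subsidies and long run frequencies, measured with any error, can reject the model. With geometric weights and enough actions, a subsidy can still reverse behavior completely.

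These results are consistent with the maximin theorem, which fixes the problem and then sends $\varepsilon$ to zero. In my examples the probabilities of payoffs, or their sizes, are tied to $\varepsilon$. I do not know how large the effect can be for moderate payoffs, or how few actions suffice under geometric weights.

# 5 Appendix

## 5.1 Proofs for Finite Memory

**Proof of Lemma 2.4.** Take $L\ge3$ with $S\subset[-L,-1]$, an integer $D\ge700K$, and $\mu=D^{-2}$. Divide the ages into four consecutive phases G, P, R and N, youngest first, with the lengths and unnormalized weights shown below. Let $W$ be the sum of all unnormalized weights, and divide them by $W$ to get $\lambda$.

Each rival pays $1$ with probability $1-\mu\delta$. Otherwise it pays $1-W$ (a *small loss*) or $1-LW$ (a *large loss*), with equal probabilities. A rival that remembers exactly one loss is in the phase given by the age of that loss, and it is assessed as follows.

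| Phase | Length | Weight of each age | After a small loss | After a large loss |
|---|---|---|---|---|
| G (gate) | $D^3$ | $1/(4L^2)$ | $1-1/(4L^2)$ | $1-1/(4L)$ |
| P (pit) | $D$ | $3/2$ | $-1/2$ | below $-L$ |
| R (recovery) | $D^3$ | $1/(2L)$ | $1-1/(2L)$ | $1/2$ |
| N (notch) | $1$ | $2L$ | below $-L$ | below $-L$ |

A rival that remembers no loss is in phase T (top) and is assessed at $1$. For every $s\in S\cup\{0\}$, and whatever the sizes of the losses, assessments are ordered
$$\mathrm T>\mathrm G>\mathrm R>s>\mathrm N.$$
Phase P lies below R. It also lies below $s$, except after a small loss when $s\in S$.

*Step 1: the limit $\delta\to0$.* The memories of the rivals have transition matrix $P_\delta=P_0+\delta P_1+O(\delta^2)$. Here $P_0$ is the deterministic motion without trembles or losses. It comes to rest within $2m$ steps, when either action 1 or a rival in T leads. Put $\Pi=P_0^{2m}$, so that $P_0\Pi=\Pi$.

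Multiplying the stationarity equation $\pi_\delta(P_\delta-I)=0$ by $\Pi$ gives $\pi_\delta P_1\Pi=O(\delta)$. So every limit point $\pi$ of the stationary distributions satisfies $\pi P_0=\pi$ and $\pi P_1\Pi=0$. This says that $\pi$ is stationary for the following continuous time chain on the rest states. Each rival receives trembles at rate $1$, and these pay $1$. A leading rival suffers a loss at rate $\mu$. After each event the deterministic motion is completed at once.

In this chain losses hit only rivals in T. States with two losses in one memory are therefore transient. The remaining rest states fall into the classes TT, TG, TP, TR, TN, PP, PN and NN, named by the unordered pair of phases. Action 1 leads exactly in the last three. Write $[\mathrm{TG}]$ for the $\pi$-probability of TG, and so on. By the *flow* of a transition I mean its stationary number per unit of time.

Three facts hold for every $s\in S\cup\{0\}$.

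* Losses have flow at most $\mu$, and each is followed by at most $D$ trembles in P and one in N.
* TG is entered only by a loss in TT, and is left at rate at least $\mu$.
* TT is entered only from TN, at rate $1$, and is left at rate $\mu$.

Hence
$$[\mathrm{TP}]\le \frac1D,\qquad[\mathrm{TT}]+[\mathrm{TG}]+[\mathrm{TR}]\ge1-(D+1)\mu\ge\frac56,\tag{2}$$
$$[\mathrm{TG}]\le[\mathrm{TT}],\qquad\mu[\mathrm{TT}]=[\mathrm{TN}].\tag{3}$$

*Step 2: the case $s=0$.* Losses cause the transitions
$$\mathrm{TT}\to\mathrm{TG},\qquad\mathrm{TG},\mathrm{TP}\to\mathrm{PP},\qquad\mathrm{TR},\mathrm{TN}\to\mathrm{PN}.$$
Trembles that complete a phase cause
$$\mathrm{TG}\to\mathrm{TP}\to\mathrm{TR}\to\mathrm{TN}\to\mathrm{TT},\qquad\mathrm{PP}\to\mathrm{PN}\to\mathrm{NN}\to\mathrm{TN},\qquad\mathrm{PN}\to\mathrm{TP}.$$
The flow into PP is $x=\mu([\mathrm{TG}]+[\mathrm{TP}])$.

A visit to PN that starts with a loss has all $D$ steps of the pit ahead, so it ends in NN with probability $2^{-D}$. A visit that comes from PP ends in NN with probability at most $1/2$. The flow through NN is thus at most $\mu2^{-D}+x/2$. The flow from TR to TN is at most $D^{-3}=\mu/D$, because each such transition takes $D^3$ trembles to the rival in R. Since TN is left at rate at least $1$, (2) and (3) give
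$$x-\frac\mu D\le\mu[\mathrm{TG}]\le[\mathrm{TN}]\le\frac\mu D+\mu2^{-D}+\frac x2 .$$
So $x\le6\mu/D$. A visit to PP lasts at most $D$ on average, whence $[\mathrm{PP}]\le6\mu$.

From PN and NN the chain moves to a class containing T at rate at least $1$, and the flow out of those classes is at most $\mu$. So $[\mathrm{PN}]+[\mathrm{NN}]\le\mu$. Therefore
$$\limsup_{\delta\to0}v(0)\le7\mu.$$

*Step 3: the case $s\in S$.* Consider a small loss in TR. The loser passes G and reaches P. The other rival passes R and stops in N. The loser, assessed at $-1/2>s$, now leads again. It passes P and R and stops in N.

From NN the chain moves to TN, and from there to TT with probability $1/(1+\mu)\ge2/3$. Thus $\mu[\mathrm{TT}]\ge\mu[\mathrm{TR}]/3$. With (2) and (3) this gives $[\mathrm{TT}]\ge1/6$.

Large losses in TT therefore have flow at least $\mu/12$. After one of them, the next loss comes while the loser is still in G with probability $1-(1+\mu)^{-D^3}\ge1/2$, and it is large with probability $1/2$. Both rivals then start P together, below $s$. They stay there for at least $D$ trembles, which take time $D/2$ on average. Therefore
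$$\liminf_{\delta\to0}v(s)\ge\mu D/96.$$
Since $D/672>K$, the lemma follows. ■

**Proof of Proposition 2.3.** We may assume $0<d_i<1$. By rescaling, and by absorbing $b_1$ into the payoffs of action 1, we may also assume $b_1=0$ and $b_{i+1}-b_i\ge2$. Put
$$\rho_i=1/d_i-1,\qquad\bar\rho=\sum_{i=1}^r\rho_i,\qquad c=2b_r+2,$$
$$S=\{b_l-c:1\le l\le r\}\cup\{b_l-b_i:l<i\}.$$
Apply Lemma 2.4 with a large $K>e^{\bar\rho}$ and fix a small $\delta$. Since $0<v(0)\le1/K$, we can define $\rho_0>0$ by $e^{-\rho_0-\bar\rho}=v(0)$.

*Step 1: the construction.* Lower the payoffs of action 2 by a tiny amount, and those of action 3 by twice that amount. Against each safe payoff in $S\cup\{0\}$ the leader is the same as before in every state, and it now leads strictly.

Next multiply the $m$ weights by $1-\zeta$ and append $M$ weights equal to $\zeta/M$. Choose $\zeta>0$ so small, independently of $M$, that none of these strict leads is affected by the older payoffs.

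Action 1 pays $-c$ plus at most one *prize*. A prize of type $i\in\{0,\dots,r\}$ has probability $\rho_i/M$ and equals $z_iM/\zeta$, where $z_0=c+2$ and $z_i=c-b_i$ for $i\ge1$. The minimal payoff $-c$ belongs to $S$, so it exceeds the minimal payoffs of the rivals. The expected payoff $-c+\sum_i\rho_iz_i/\zeta$ exceeds $1$ for small $\zeta$. Let $\Omega$ be the product of the three sets of payoffs.

*Step 2: modes.* Fix the subsidy $b_l$. Call the memory of action 1 *exceptional* if one of its last $m$ payoffs includes a prize. Otherwise its assessment is $b_l-c$ plus the sum of the $z_i$ over the remembered prizes. This assessment

* equals $0$ if the only prize is one of type $l$;
* lies in $S$ if there is no prize, or if the only prize is one of a type $i>l$;
* is at least $2$ in all other cases.

Let the *mode* $\sigma$ be the assessment in the first two cases, and "high" in the third. Put $v(\text{high})=1-\varepsilon$. Let $\phi_\sigma$ be the probability of mode $\sigma$ under independent payoffs, and $\tau_\sigma$ its long run share of time. Below, $M\to\infty$ with everything else fixed.

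*Step 3: averaging.* Let $x_t$ be the last $m$ payoffs of both rivals. In mode $\sigma$ it moves according to an irreducible transition matrix $P_\sigma$ that does not depend on $M$. Let $g_\sigma(x)$ be the probability of playing action 1 in state $x$. Its stationary mean under $P_\sigma$ is $v(\sigma)$, so there is a function $h$ with $h-P_\sigma h=g_\sigma-v(\sigma)$. In the stationary full process, (1) gives
$$\begin{aligned}f(b_l)\phi_\sigma-v(\sigma)\tau_\sigma&=E\big[1_{\{\sigma_t=\sigma\}}(h(x_t)-h(x_{t+1}))\big]\\&=E\big[(1_{\{\sigma_{t+1}=\sigma\}}-1_{\{\sigma_t=\sigma\}})\,h(x_{t+1})\big].\end{aligned}$$
The last expression is $O(1/M)$, because each prize causes at most three changes of mode. Exceptional memories take a share $O(1/M)$ of the time, by (1) and because action 1 is always played with probability at least $\delta$. Dividing by $v(\sigma)$ and summing,
$$f(b_l)\sum_\sigma\frac{\phi_\sigma}{v(\sigma)}=1+O(1/M).$$

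The probability of no prize tends to $v(0)$. The probability that the only prize is one of type $i$ tends to $v(0)\rho_i$. So in the limit:

* mode $0$ contributes $\rho_l$ to the sum;
* the modes in $S$ contribute at most $(1+\bar\rho)/K$, by Lemma 2.4;
* the high mode contributes between $1-(1+\bar\rho)/K$ and $1/(1-\varepsilon)$.

Taking $K$ large, then $\delta$ small, and finally $M$ large brings every $f(b_l)$ within $\eta$ of $1/(1+\rho_l)=d_l$. ■

## 5.2 Proofs for Geometric Weights

**Proof of Lemma 3.2.** Put $\beta=1-\gamma$. The parameters are a large integer $k$, a small $q$ with $1/q$ an even integer, a large $Z$, and a large $H$, chosen in this order. The value of $\delta$ will be determined by $Z$ and will tend to zero as $Z\to\infty$. One *unit* of time is $1/\delta$ periods. Put $n=k^2$ and $w=(1-\theta)/k$.

*Step 1: the actions of types $A$ and $B$.* Given an integer $d\ge1$ and a level $y\ge0$, let $U=(y+1+5\beta)/\gamma$. Consider an action that pays either $U$ or the *loss*
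$$U-\frac{U+5}{\gamma\beta^{d-1}}.$$
Action $B$ has $d=1$, $y=0$ and loss probability $\delta$. Call its top payoff $U_B$. There are $n$ actions of type $A$, with $d=k$, $y=U_B$ and loss probability $\delta/w$. Their top payoff $U_A$ depends only on $\gamma$.

Such an action is *resting* if one of its last $d$ payoffs was a loss, and *ready* otherwise. A resting action is assessed at $-5$ or less, so it is played only by trembles.

Choose $m_0=k+O(1)$ so that $\beta^{m_0}$ times the payoff range is below $1$ for both types. Call the action *regular* if it has been played at least $m_0$ times and has at most one loss among its last $m_0$ payoffs. A regular ready action is assessed above $U-\beta(U+5)-1=y$. So when all these actions are regular, the assessments are ordered
$$\text{ready }A\;>\;\text{ready }B\;>\;\text{action 1}\;>\;\text{resting actions}.\tag{4}$$

*Step 2: action $C$.* Define $Z'$ by $\gamma Z'=U_A+2+3\beta^{-k}$. Action $C$ pays a *prize* $-2+Z$ with probability $q$, a *loss* $-2-Z'$ with probability $q$, and the *ordinary* payoff $-2$ otherwise. For large $k$ it has two properties.

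* **(C1)** From any assessment, $3k/2$ or more ordinary payoffs bring it above $-3$.
* **(C2)** From an assessment of at most $U_A$, a loss followed by up to $k$ ordinary payoffs leaves it at $-5$ or less.

Just after a prize its assessment is at least $x_Z=-2-Z'+\gamma Z$. Let $t_Z$ be an integer median of the number of plays needed to go from $x_Z$ to $U_A$ or below. Then $t_Z\to\infty$ as $Z\to\infty$. Set
$$\delta=2k/t_Z.$$
Choose $m_1$ with $\beta^{m_1}\le\gamma/2$. From any assessment, $m_1$ plays without a prize bring $C$ to $x_Z$ or below, and they have probability at least $1/2$. The updating rule is monotone in the assessment, so:

* **(C3)** From any assessment, $C$ reaches $U_A$ or below within $m_1+t_Z$ plays with probability at least $1/4$.
* **(C4)** After a prize, the number of plays needed to reach $U_A$ or below lies in $[t_Z,6t_Z]$ with probability at least $1/2-(3/4)^5>1/4$.

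*Step 3: an auxiliary chain.* Let $X_i$ be the number of $A$ actions whose last loss has age $i\le k$, and let $Q$ be the number of ready ones. Let $\mathcal R$ be the event that $B$ rests. Consider the following irreducible continuous time chain on these variables.

* Each resting action advances one step at rate $1$.
* If $Q>0$, one ready $A$ action suffers a loss at rate $1/w$.
* If $Q=0$ and $B$ is ready, $B$ suffers a loss at rate $1$.

Let $\mathcal G$ be the generator, $\pi$ the stationary distribution, and $I=\{Q=0\}\cap\mathcal R$.

The $A$ actions form a closed cyclic queue. Its stationary probabilities are proportional to $w^Q/\prod_iX_i!$ (Gordon and Newell, 1967), as one can check from the balance equations. Thus
$$\pi(Q=j)\;\propto\;(1-\theta)^j\frac{n!}{(n-j)!\,n^j},$$
and given $Q$ the variable $X_k$ is binomial with parameters $n-Q$ and $1/k$. As $k\to\infty$, it follows that $\pi(Q=0)\to\theta$, and that $wQ\to0$ and $wX_k\to1-\theta$ in $L^1$.

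The balance equation for $B$ gives $\pi(\mathcal R)\le\pi(Q=0)$. Since $B$ starts to rest only when $Q=0$, the identity $E_\pi\,\mathcal G(wQ1_{\mathcal R})=0$ reads
$$\pi(\mathcal R,\,Q>0)=E_\pi[(wX_k-wQ)1_{\mathcal R}]=(1-\theta)\pi(\mathcal R)+o(1).$$
Hence $\pi(I)=\theta\pi(\mathcal R)+o(1)\le2\theta^2$ for large $k$.

*Step 4: part (ii).* In this step the constants in $O(\cdot)$ depend only on $\gamma$, $\theta$ and $k$. Terms $o(H)$ refer to $H\to\infty$ and are uniform in the initial assessments.

First I bound the plays of $C$. Cut its list into batches of $2t_Z$ plays. Whatever the past, with probability at least $1/8$ a batch reaches $U_A$ or below as in (C3) and then has $1/(2q)$ payoffs without a prize. For small $q$, at least $1/(4q)$ plays of such a batch are made from an assessment of $-1$ or less. These plays require trembles to $C$. So the number $\nu$ of batches begun in $H$ periods satisfies
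$$E\nu/(32q)\le\delta H+2t_Z.$$
The expected number of plays of $C$ is therefore at most $128qkH+o(H)$.

Call a period *exceptional* if $C$ leads or some action of type $A$ or $B$ is not regular. Among the first $H$ positions in the list of such an action, the expected number at which it is not regular is at most $m_0+O(\delta^2H)$. It stays at each position for at most $1/\delta$ periods on average. So the expected number of exceptional periods is $O(q+\delta)H+o(H)$.

Solve $\mathcal Gh=\pi(I)-1_I$, and evaluate $h$ along the true process. In any period its expected increment is $O(\delta)$, since only trembles and losses change its argument. In a period that is not exceptional, (4) shows that the expected increment is $\delta\mathcal Gh+O(\delta^2)$, and that action 1 leads exactly on $I$. Sum over $H$ periods and divide by $\delta$. Since $h$ is bounded, the expected number of plays of action 1 is at most
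$$\pi(I)H+O(q+\delta)H+o(H)\le3\theta^2H.$$

*Step 5: likely events for part (i).* Measure time in units. Call an event *likely* if its probability can be made arbitrarily close to $1$ by the choice of $k$, $q$ and $Z$, uniformly in the initial assessments. Call a duration *negligible* if it tends to zero with $\delta$. A *window* is an interval of length $(1-\theta/4)k$. All intervals below begin at stopping times, and only a fixed number of them is used. The following events are likely.

* **(a)** Before time $20k$, trembles take negligible time. No action of type $A$ or $B$ draws a loss at a tremble, or two losses within $m_0$ plays. No tremble occurs within $1/q$ periods after a loss of $B$.
* **(b)** In a given interval of length $2k$ every action receives at least $3k/2$ trembles. In a given window every action receives fewer than $k$.
* **(c)** From the start of a given window, the plays that the $n$ actions of type $A$ need to reach their next losses add up to at most $(1-3\theta/4)k$ units.

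For (a), the expected number of trembles is bounded as $\delta\to0$, and the excluded coincidences have probability $O(\delta)$. For (b), use Chernoff's bound and a union bound over the $k^2+3$ actions. For (c), the sum has mean $(1-\theta)k$ and variance at most $nw^2\le1$.

On these events (4) holds from time $2k$ to time $20k$. Also, an $A$ action that draws a loss inside a window rests until the window ends.

*Step 6: part (i).* I describe three stages, working on the likely events.

First, with probability at least $1/3$, the first payoff of $C$ that is not ordinary is a prize and comes within $1/q$ plays. I claim that it is then drawn by time $3k$, up to an event of arbitrarily small probability. Suppose that it has not been drawn by the end of the window that starts at $2k$. By (b) and (C1), $C$ is above action 1 throughout this window, yet it is played for negligible time. By (b) and (c), the $A$ actions lead for at most $(1-3\theta/4)k$ units. So $B$ is played for at least $\theta k/3$ units, and it is likely that so many plays include a loss. By (a) and (4), all $A$ actions are resting at that moment, and no tremble follows for $1/q$ periods. Then $C$ leads until it draws the prize. This proves the claim.

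Second, by (C4), with conditional probability at least $1/4$ action $C$ now stays above $U_A$ for between $t_Z$ and $6t_Z$ plays. It leads throughout. This run lasts at least $2k$ units and ends at a time $t_1\le16k$. By (a) and (b), every $A$ action is ready at $t_1$.

Third, with conditional probability at least $1/3$, the next payoff of $C$ that is not ordinary is a loss, comes within $1/q$ plays, and is followed by $k$ ordinary payoffs. By (C2) and (b), $C$ is then played for negligible time in the window that starts at $t_1$. By (4) and (c), all $A$ actions have drawn a loss by time $t_1+(1-\theta/2)k$. They rest during the remaining $\theta k/4$ units of the window.

In that stretch, apart from negligible interruptions, $B$ alternates between being played until a loss and resting until a tremble. Both durations are geometric with mean one unit. By the law of large numbers, it is likely that $B$ rests for more than a third of the stretch. Action 1 is then played for at least $\theta k/13$ units.

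All three stages succeed with probability at least $1/36$ less an arbitrarily small amount, hence at least $1/40$. So from any initial assessments, the expected share of action 1 in the next $20k$ units is at least $\theta/10400$. Repeating this bound over consecutive intervals gives (i) for all large $H$.

Finally, $\varepsilon=(n+2)\delta<\theta$ for large $Z$, and every rival has a payoff below $-4$. ■

**Proof of Proposition 3.1.** By rescaling we may take $b=3$. Take the rivals, $\varepsilon$ and $H$ from Lemma 3.2 for a small $\theta$. Let $\bar U$ be the largest payoff of any rival, and put $\phi=\theta^{3/2}$. For a large integer $M$ define $p$ by $(1-p)^M=\phi$, so that $p=O(1/M)$.

Before the subsidy, action 1 pays $-4$, plus a prize $(\bar U+5)/(\gamma\beta^{M-1})$ with probability $p$. It has the highest minimal payoff, and its expected payoff tends to infinity with $M$.

Call action 1 *high* if one of its last $M$ payoffs included a prize. It then leads. Call it *quiet* if it has been played at least $M+m_2$ times and none of its last $M+m_2$ payoffs included a prize. Here $m_2$ is chosen, independently of $M$, so that $(\bar U+5)\beta^{m_2}\le\gamma$. A quiet assessment lies in $[-4,-3]$ without the subsidy and in $[-1,0]$ with it. The expected long run share of periods that are neither high nor quiet is at most $m_2p/\delta=O(1/M)$.

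Take any sequence of horizons along which three expected shares converge: the share $f$ of plays of action 1, the share $\tau$ of quiet periods, and the share $g$ of quiet periods in which action 1 is played. The law of large numbers along the list of action 1 gives
$$g=f(1-p)^{M+m_2}=f\phi+O(1/M).$$

Cut time into blocks of $H$ periods. The share of blocks in which action 1 starts or stops being quiet is $O(1/M)$. In a block that begins quiet, the process agrees with that of Lemma 3.2 unless a prize is drawn, which has probability at most $Hp$.

With the subsidy, part (ii) of the lemma gives $g\le3\theta^2+O(1/M)$. Hence
$$f\le3\theta^{1/2}+O(1/M).$$
Without the subsidy, part (i) gives $g\ge10^{-5}\theta\tau-O(1/M)$, so $\tau\le10^5\theta^{1/2}+O(1/M)$. Since action 1 leads when it is high,
$$f\ge(1-\varepsilon)\big(1-10^5\theta^{1/2}\big)-O(1/M).$$
Taking $\theta$ small and then $M$ large completes the proof. ■
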